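# Markovian couplings under multi-step minorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two copies of a Markov chain can be made to meet exactly by a coupling that does not look ahead. For an aperiodic positive Harris chain on a Polish space there are two possibilities. Either no such coupling ever succeeds, from almost every pair of starting points, or a single coupling kernel succeeds from every pair and attains the rates given by any subgeometric drift condition of Andrieu–Fort type. For piecewise real-analytic kernels with a positive invariant density, we prove that the second case occurs if and only if an adapted control steers the linearized chain to zero with positive probability. As an application, Kac's walk on $SO(N)$, observed every $\ell$ steps, has a successful Markovian coupling if and only if $\ell\ge N-1$.

**Key words** Markov chains, Markovian coupling, small sets, subgeometric ergodicity, controllability, Kac's walk.

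## 1 Introduction

This paper is about the existence of couplings that make two copies of a Markov chain meet and are built one step at a time, without anticipation. Bivariate drift conditions describe such couplings [10], and unbiased Markov chain Monte Carlo estimators simulate them [14].

Let $P$ be a transition kernel on $\mathsf X$ with invariant probability $\pi$. The usual source of a coupling is a *small set*, that is, a set $\mathcal D$ such that
$$P^m(x,\cdot)\ge\epsilon\,\nu(\cdot),\qquad x\in\mathcal D, \tag{1.1}$$
for some $m\ge1$, $\epsilon>0$ and probability $\nu$. For $m=1$ the resulting pair of copies is a Markov chain. Andrieu and Fort [1] stress that in practice one often has a drift condition for $P$, but (1.1) only for some $m>1$. Following [12], they then couple blocks of $m$ steps, and note that the process so obtained is not Markovian. The question studied here is whether this loss can be avoided.

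Sometimes it can. The random-scan Gibbs sampler for a positive density on $\mathbb R^d$ can be coupled one coordinate at a time. Sometimes it plainly cannot. For the walk on the two-dimensional torus with steps uniform on a small circle, the one-step laws from distinct points are mutually singular. In general some pairs of one-step laws overlap, and one must decide whether any strategy, however long, can lead the copies to such a pair. We know of no earlier criterion for this. Our results are the following.

*A dichotomy.* Let $P$ be aperiodic and positive Harris recurrent on a Polish space. Either, from $\pi\otimes\pi$-almost every pair, every non-anticipating coupling has probability zero of ever meeting, or one time-homogeneous coupling kernel meets almost surely from every pair (Theorem 3.1). In the second case this kernel attains, with explicit constants, the summed bounds associated with every drift condition of the type used in [1] (Theorem 3.2).

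*A criterion.* The main result, Theorem 3.4, decides between the two cases when $P$ is a countable mixture of real-analytic updates $x\mapsto f_i(x,u)$ with positive noise densities, and $\pi$ has a positive density. Ergodicity ensures that an infinitesimal change of the initial state can be cancelled, with positive probability, by changing the noise variables $u_1,\dots,u_n$. We prove that a successful Markovian coupling exists exactly when this can be done by *adapted* changes. Equivalently, the chain contains a triangular sweep in suitable local coordinates. Thus, in this class, the coordinate-by-coordinate coupling of the Gibbs sampler is the only mechanism needed. No regularity is assumed of the couplings.

*Consequences.* For a single update map on connected spaces, the criterion is a recursion of linear algebra that stops after $\dim\mathsf X$ steps. If such a chain is also reversible, it can be coupled only when its moves already have a density (Theorem 3.3). Samplers on a compact semisimple group that multiply by elements of sufficiently low-dimensional analytic families cannot be coupled, whatever their target density (Theorem 3.5). For Kac's walk we find the exact number of steps that must be grouped together (Theorem 3.6).

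All negative statements concern exact meeting from almost every pair of starting points. They do not exclude couplings under which the copies only approach each other.

Section 2 contains the hypotheses. The results are stated in Section 3 and compared with earlier work in Section 3.5. Section 4 contains the proofs.

## 2 Hypotheses and definitions

Throughout, $\mathsf X$ is a Polish space, $P$ is a Borel transition kernel with an invariant probability $\pi$, and $\Delta$ is the diagonal of $\mathsf X^2$.

A *co-adapted coupling* is a process $(\Phi_n,\Phi'_n)$, adapted to a filtration $(\mathcal F_n)$, such that the conditional laws of $\Phi_{n+1}$ and $\Phi'_{n+1}$ given $\mathcal F_n$ are $P(\Phi_n,\cdot)$ and $P(\Phi'_n,\cdot)$. Its meeting time is $T=\inf\{n\ge0:\Phi_n=\Phi'_n\}$. A *coupling kernel* is a Borel kernel $\bar P$ on $\mathsf X^2$ such that $\bar P((x,x'),\cdot)$ has marginals $P(x,\cdot)$ and $P(x',\cdot)$ for all $(x,x')$. It generates a co-adapted coupling, which we call *Markovian*. We study the following weak form of success.

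**(M)** Some co-adapted coupling with initial law $\pi\otimes\pi$ satisfies $\mathbb P(T<\infty)>0$.

Each result specifies which of the following conditions it uses.

**A1** $P$ is aperiodic and positive Harris recurrent.

**A2** There exist a Borel function $V:\mathsf X\to[1,\infty)$, a small set $\mathcal C$ on which $V$ is bounded, a constant $b\ge0$ and a concave, nondecreasing, differentiable function $\phi:[1,\infty)\to(0,\infty)$, with $\lim_{t\to\infty}\phi'(t)=0$ and $\sup\phi>b$, such that
$$PV\le V-\phi\circ V+b\mathbf 1_{\mathcal C}.$$

**A3** $\mathsf X$ is a real-analytic manifold of dimension $d\ge1$, $\pi$ is equivalent to Lebesgue measure, and for almost every $x$,
$$P(x,\cdot)=\sum_{i\in I}\int \mathbf 1_{O_i}(x,u)\,p_i(x,u)\,\delta_{f_i(x,u)}(\cdot)\,du. \tag{2.1}$$
Here $I$ is countable, $O_i\subset\mathsf X\times\mathbb R^{d_i}$ is open, $f_i:O_i\to\mathsf X$ is analytic and $p_i\ge0$ is Borel. The label $0\in I$ stands for holding: $d_0=0$, $O_0=\mathsf X$ and $f_0(x)=x$. For $i\ne0$, $p_i>0$ on $O_i$.

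We write **A3′** for the weaker condition in which $\pi$ is only absolutely continuous and the $p_i$ may vanish anywhere. By convention $\mathbb R^0$ is a point of unit mass.

Under A1, $\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$ and the strong law of large numbers holds, for every initial state [19, Chapters 13 and 17]. Under A1–A2 the level sets of $V$ are small [19, Lemma 11.3.7 and Theorem 5.5.7].

Condition A3 puts no smoothness on the densities. It covers, for example, Gibbs samplers for a positive density on an open subset of $\mathbb R^d$. Under A3′ the chain is generated by drawing a *mark* $\xi_k=(i_k,u_k)$ according to (2.1) and setting $\Phi_k=f_{i_k}(\Phi_{k-1},u_k)$. Started from $\pi$, it almost surely avoids the null set where (2.1) fails.

We often use the fact that a nonzero analytic function on a connected manifold vanishes only on a null set. In particular, an analytic matrix on such a manifold has its maximal rank outside a closed null set.

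The next definition formalizes a triangular sweep. A *partial chart* is a pair $(B,g)$, where $B\subset\mathsf X$ is open and nonempty and $g:B\to\mathbb R^c$ is an analytic submersion. We call $c\in\{0,\dots,d\}$ its rank.

**Definition 2.1.** A *link* with label $i$ from a partial chart $(B,g)$ to a partial chart $(B^+,g^+)$ consists of an open set $\Omega\subset f_i^{-1}(B^+)$ and an analytic diffeomorphism
$$(x,u)\mapsto(x,\alpha(x,u),\gamma(x,u))$$
from $\Omega$ onto $B\times A\times A'$, where $A,A'$ are bounded open boxes, possibly of dimension zero. It is required that, for some analytic map $G$,
$$g^+(f_i(x,u))=G\big(g(x),\alpha(x,u)\big),\qquad (x,u)\in\Omega. \tag{2.2}$$
A *cascade* of length $n$ is a sequence of partial charts $(B_0,g_0),\dots,(B_n,g_n)$ joined by links, with $g_n$ injective. It is *complete* if $g_0$ has rank zero.

By (2.2), two copies that share the value of $g$ and draw the same $\alpha$ share the value of $g^+$ one step later. For the Gibbs sampler, $g_k$ lists the first $k$ coordinates. We say that the marked chain *follows* a cascade if $\Phi_0\in B_0$ and, for each $1\le k\le n$, $i_k$ is the label of the $k$th link and $(\Phi_{k-1},u_k)$ lies in its domain $\Omega_k$.

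## 3 Main results

We begin with general state spaces. We then state the criterion for a single update map, where it is simplest, before giving it in general.

### 3.1 The dichotomy and explicit bounds

**Theorem 3.1.** *(i) If (M) fails, then for $\pi\otimes\pi$-almost every $(x,x')$, every co-adapted coupling started at $(x,x')$ has $T=\infty$ almost surely.*

*(ii) Assume A1 and (M), and let $0<\beta<1$. There exist a coupling kernel $\bar P$ for which $\Delta$ is absorbing, and a Borel function $W:\mathsf X^2\to(0,1]$, such that*
$$\bar PW\ge\beta^{-1}W\ \text{ on }\Delta^c,\qquad \inf_{\mathcal D\times\mathcal D}W>0\ \text{ for every small set }\mathcal D. \tag{3.1}$$
*Under $\bar P$, $T$ is almost surely finite from every initial pair.*

The kernel $\bar P$ is built without reference to a drift condition. Suppose now that A2 also holds, and let
$$H(v)=\int_1^v\frac{ds}{\phi(s)},\qquad r_\phi=\phi\circ H^{-1}.$$
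Choose $v_0\ge\sup_{\mathcal C}V$ with $\phi(v_0)>b$, put $\mathcal D=\{V\le v_0\}$, and define
$$\eta=1-\frac b{\phi(v_0)},\qquad K=\frac{\beta\,(b+\phi(v_0))}{(1-\beta)\inf_{\mathcal D\times\mathcal D}W},\qquad \kappa=\frac{\phi(v_0)-b}{v_0+K}.$$
Let $v_1\ge v_0$ be the largest solution of $\phi(v)-b=\kappa(v+K)$. It exists because $\phi(v)/v\to0$.

**Theorem 3.2.** *Assume A1, A2 and (M). Under the kernel $\bar P$ of Theorem 3.1, for all $(x,x')$,*
$$\bar{\mathbb E}_{x,x'}\Big[\sum_{k<T}\{\phi\circ V(\Phi_k)+\phi\circ V(\Phi_k')\}\Big]\le\frac{V(x)+V(x')+K}{\eta},$$
$$\bar{\mathbb E}_{x,x'}\Big[\sum_{k<T}r_\phi(k)\Big]\le\frac{v_1+K}{\eta^2}\,\big(V(x)+V(x')+K\big).$$

Let $\Psi_1,\Psi_2$ be positive functions with $\Psi_1(s)\Psi_2(t)\le s+t$, and write $\|\mu\|_f=\sup_{|h|\le f}|\mu(h)|$. The coupling inequality turns Theorem 3.2 into
$$\sum_{k\ge0}\Psi_1(r_\phi(k))\,\|P^k(x,\cdot)-P^k(x',\cdot)\|_{\Psi_2(\phi\circ V)}\le\Big(\frac{2(v_1+K)}{\eta^2}+\frac1\eta\Big)\big(V(x)+V(x')+K\big).$$
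These are the rates and norms of [1, Theorem 3.6].

*Remark 1.* Suppose coupling kernels $Q_1,\dots,Q_m$ are known with $Q_m\cdots Q_1\mathbf 1_\Delta\ge\epsilon$ on $\mathcal D\times\mathcal D$. Using them in the construction of Section 4.1, with $\beta=2^{-1/m}$, gives $W\ge\epsilon/2$ on $\mathcal D\times\mathcal D$. Hence $K\le3m(b+\phi(v_0))/\epsilon$.

### 3.2 Kernels with a single update map

Suppose that $I=\{0,1\}$ and $O_1=\mathsf X\times U$, and write $f=f_1$. Define subspaces of $T_x\mathsf X$ by $E_0(x)=\{0\}$ and
$$E_{j+1}(x)=\big\{v:\ \partial_xf(x,u)\,v\in E_j(f(x,u))+\operatorname{Im}\partial_uf(x,u)\ \text{ for a.e. }u\in U\big\}. \tag{3.2}$$

**Theorem 3.3.** *Assume A3 with $I=\{0,1\}$ and $O_1=\mathsf X\times U$, where $\mathsf X$ and $U$ are connected and nonempty.*

*(i) (M) holds if and only if $E_d(x)=T_x\mathsf X$ for almost every $x$. In that case the coupling in (M) can be chosen with $\mathbb P(T\le d)>0$.*

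*(ii) If $P$ is reversible with respect to $\pi$, then (M) holds if and only if $\partial_uf$ has rank $d$ almost everywhere.*

For example, consider the hit-and-run sampler for a Gaussian target on $\mathbb R^d$, $d\ge3$, with directions $(1,t,\dots,t^{d-1})$. If $t$ takes $d$ distinct values, this is a Gibbs sampler in a suitable basis, and (M) holds. If $t$ has a positive density on $\mathbb R$, then (ii) applies and $\partial_uf$ has rank at most $2$, so (M) fails.

### 3.3 General analytic kernels

Start the marked chain from $\pi$. Its *tangent system* is the sequence of linear maps $J_k:T_{\Phi_0}\mathsf X\to T_{\Phi_k}\mathsf X$ given by $J_0=\mathrm{Id}$ and
$$J_k=\partial_xf_{i_k}(\Phi_{k-1},u_k)\,J_{k-1}+\partial_uf_{i_k}(\Phi_{k-1},u_k)\,h_k .$$
The *controls* $h_k:T_{\Phi_0}\mathsf X\to\mathbb R^{d_{i_k}}$ are random linear maps. They are *adapted* if each $h_k$ is a measurable function of $(\Phi_0,\xi_1,\dots,\xi_k)$.

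**Theorem 3.4.** *Under A3 the following are equivalent.*

*(a) Property (M).*

*(b) There exist $n$ and adapted controls such that $\mathbb P(J_n=0)>0$.*

*(c) There exists a complete cascade whose labels are all different from $0$.*

*(d) There is a representation $\Phi_k=F(\Phi_{k-1},\omega_k)$ of $P$, with $F$ Borel and $(\omega_k)$ i.i.d., such that two copies driven by the same $(\omega_k)$ and started from $\pi\otimes\pi$ meet with positive probability.*

*If A1 also holds, they are equivalent to the existence of a coupling kernel that meets almost surely from every pair.*

By (c), the answer depends on the maps $f_i$ and their domains, and not on the densities.

Adaptedness is the whole content of (b). Under A1, $P^n(x,\cdot)$ is eventually not singular. By Sard's theorem, for some $n$ the derivative of $\Phi_n$ in $(u_1,\dots,u_n)$ is then onto with positive probability, and on that event anticipating controls achieve $J_n=0$.

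### 3.4 Chains on compact groups

**Theorem 3.5.** *Let $\mathsf X$ be a compact connected semisimple Lie group. Assume A3′ with $O_i=\mathsf X\times U_i$ and $f_i(x,u)=x\,s_i(u)$, where the $s_i$ are analytic and $d_i\le\ell$ for all $i$. If every simple ideal of the Lie algebra has dimension greater than $\ell(\ell+1)/2$, then (M) fails.*

The dimension condition always holds for $\ell=1$. With $\ell=3$, it covers heat-bath samplers on $SU(3)^n$ that update along one $SU(2)$ subgroup per step.

Kac's walk on $SO(N)$ multiplies the current matrix by a rotation through a uniform angle in a uniformly chosen coordinate plane. We multiply on the right; the other convention is obtained by transposition. The walk is uniformly ergodic [7], and $\pi$ is Haar measure.

**Theorem 3.6.** *Let $P$ be Kac's walk on $SO(N)$, $N\ge3$, and let $\ell\ge1$. If $\ell\le N-2$, then from almost every pair no co-adapted coupling of $P^\ell$ meets with positive probability. If $\ell\ge N-1$, then $P^\ell$ has a coupling kernel that meets almost surely from every pair.*

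For comparison, $P^\ell(x,\cdot)$ is singular with respect to $\pi$ for all $\ell<N(N-1)/2$.

### 3.5 Earlier works on Markovian couplings

- *Andrieu and Fort (2005); Fort and Moulines (2003).* These papers [1, 12] handle $m>1$ by a non-Markovian process. Theorem 3.4 determines, under A3, when some such device is necessary. We do not use the bivariate inequality (3.1) of [1], which can fail when one copy is in $\mathcal C$ and the other is far away. The term $b$ is kept in (4.2) below for this reason.

- *Douc, Moulines and Soulier (2007); Andrieu, Fort and Vihola (2015).* The bounds in [10, 2] assume a one-step overlap on a set to which the coupled pair returns. They therefore presuppose (M), which is all that Theorem 3.2 adds to A1–A2. The supermartingale in its proof is a form of the one introduced in [9].

- *Rosenthal (1997); Burdzy and Kendall (2000); Kumar and Ramesh (2001); Bou-Rabee, Cox and Schieven (2026).* Our Markovian couplings are the faithful couplings of [22]. The papers [4, 17, 3] give chains for which they are slower than the true convergence. We characterize when they can succeed at all.

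- *Tsirelson; Ceillier and Leuridan.* Tsirelson's example, presented in [5], is a time-inhomogeneous chain on finite geometries. It forgets its state in two steps but resists non-anticipating coupling, because distinct lines barely intersect. That argument is an ancestor of Lemma 4.2(i). Gluing couplings over a common copy, as in Lemma 4.3, is a standard device in the theory of filtrations [11].

- *Meyn and Caines (1991); Grizzle (1986); Kolar, Diwold and Schöberl.* The link between minorization and ordinary controllability is developed in [18]. Recursion (3.2) is the time reversal of the sequence of distributions used in [16] to test a deterministic control system for difference flatness. That test extends [13] and also produces a triangular form. What is new here is that such a structure is forced by the existence of an arbitrary measurable coupling.

- *Oliveira (2009); Pillai and Smith (2018).* Kac's walk has a contracting Markovian coupling [20]. To obtain exact meeting, [21] constructs a non-Markovian one and remarks that greedy matching works poorly. Theorem 3.6 shows that every co-adapted strategy fails from almost every pair. Its positive half uses the column-by-column idea of the subgroup algorithm [8].

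## 4 Proofs

### 4.1 The coupling construction

We first reduce (M) to kernels, by an argument of Derman and Strauch [6]. Under (M) there are $n$ and a co-adapted coupling $Z_k=(\Phi_k,\Phi'_k)$, started from $\pi\otimes\pi$, with $\mathbb P(Z_n\in\Delta)>0$. Let $L_k$ be a regular conditional law of $Z_k$ given $Z_{k-1}$. It has the correct marginals outside a Borel set that is null for the law of $Z_{k-1}$. Replace it by $P\otimes P$ on that set. Then $L_1,\dots,L_n$ are coupling kernels and
$$(\pi\otimes\pi)L_1\cdots L_n(\Delta)>0. \tag{4.1}$$

**Proof of Theorem 3.1.** *(i)* Consider the pairs $(z,\mathbb Q)$, where $z\in\mathsf X^2$ and $\mathbb Q$ is the law of a co-adapted coupling started at $z$ with $\mathbb Q(T<\infty)>0$. A co-adapted coupling remains so in its own filtration, and this property amounts to countably many identities between expectations. These pairs therefore form a Borel set.

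By the Jankov–von Neumann theorem [15, Theorem 18.1], its projection $\mathcal N\subset\mathsf X^2$ is universally measurable and carries a universally measurable selection $z\mapsto\mathbb Q_z$. Let $\mathbb Q_z$ be the independent coupling for $z\notin\mathcal N$. If $(\pi\otimes\pi)(\mathcal N)>0$, the mixture of the $\mathbb Q_z$ under $\pi\otimes\pi$ gives (M).

*(ii)* Put $Q_j=L_{n+1-j}$ for $j\le n$ and $Q_j=P\otimes P$ for $j>n$. Let $w_0=\mathbf 1_\Delta$ and $w_j=Q_jw_{j-1}$. By A1 and (4.1),
$$w_{n+j}(x,x')=\big(P^j(x,\cdot)\otimes P^j(x',\cdot)\big)(w_n)\longrightarrow(\pi\otimes\pi)(w_n)>0.$$
So $W=\max_{j\ge0}\beta^jw_j$ is well defined and takes values in $(0,1]$. If $\mathcal D$ satisfies (1.1), then $w_{n+m+j}\ge\epsilon^2(\nu P^j\otimes\nu P^j)(w_n)$ on $\mathcal D\times\mathcal D$. The right-hand side is positive for large $j$, which gives the second part of (3.1).

For $z\notin\Delta$ let $j=j(z)$ be the least maximizing index. Then $j\ge1$, and we set $\bar P(z,\cdot)=Q_j(z,\cdot)$. On $\Delta$ let the copies move together. For $z\notin\Delta$,
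$$\bar PW(z)\ge\beta^{j-1}Q_jw_{j-1}(z)=\beta^{-1}W(z).$$
Since $W\le1$, summing this inequality gives $\bar{\mathbb E}_z\sum_{k<T}W(Z_k)\le\beta/(1-\beta)$.

By Egorov's theorem, the convergence $P^j(x,\cdot)\to\pi$ is uniform on a set $\mathcal D'$ with $\pi(\mathcal D')>1/2$. Hence $\inf_{\mathcal D'\times\mathcal D'}W>0$. Each copy spends a limiting fraction $\pi(\mathcal D')$ of its time in $\mathcal D'$, so the pair visits $\mathcal D'\times\mathcal D'$ infinitely often. As $\sum_{k<T}W(Z_k)$ is almost surely finite, so is $T$. $\square$

**Proof of Theorem 3.2.** Set
$$\bar V=V(x)+V(x')-1+K(1-W),\qquad \Lambda=\max\{\phi\circ V(x)+\phi\circ V(x'),\ \phi(v_0)\}.$$
We have $\mathbf 1_{\mathcal C}(x)+\mathbf 1_{\mathcal C}(x')\le1+\mathbf 1_{\mathcal D\times\mathcal D}$. By A2, (3.1) and the choice of $K$, on $\Delta^c$,
$$\bar P\bar V\le\bar V-\phi\circ V(x)-\phi\circ V(x')-\phi(v_0)\mathbf 1_{\mathcal D\times\mathcal D}+b\le\bar V-(\Lambda-b). \tag{4.2}$$
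Since $\Lambda-b\ge\eta\Lambda$, summing (4.2) up to $T$ gives the first bound.

Define $\psi(v)=\kappa v$ for $0<v\le v_1+K$, and $\psi(v)=\phi(v-K)-b$ for $v\ge v_1+K$. The definition of $v_1$ gives $\phi'(v_1)\le\kappa$, so $\psi$ is concave and nondecreasing. Concavity of $\phi$ gives both $\psi(v)\le\phi(\max\{v-K,v_0\})-b$ and $\phi(s+t-1)\le\phi(s)+\phi(t)$. Thus $\bar P\bar V\le\bar V-\psi(\bar V)$ on $\Delta^c$.

Let $Y_t$ be the flow of $\dot y=\psi(y)$. Each $Y_t$ is increasing and concave, because $Y_t'(v)=\exp\int_0^t\psi'(Y_s(v))\,ds$ is nonincreasing in $v$. Also $Y_1(v-\psi(v))\le v$ whenever $v>\psi(v)$, because $\psi$ is nondecreasing. Jensen's inequality now gives $\bar P(Y_{k+1}\circ\bar V)\le Y_k\circ\bar V$ on $\Delta^c$. With $y(t)=Y_t(1)$, it follows that $\bar{\mathbb E}_{x,x'}\,y(T)\le\bar V(x,x')$.

Since $r=r_\phi$ is nondecreasing, it remains to prove
$$r(t)\le\eta^{-2}(v_1+K)\,y'(t),\qquad t\ge0. \tag{4.3}$$
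The function $r'/r=\phi'\circ H^{-1}$ is nonincreasing, and is at most $\kappa$ beyond $H(v_1)$. Put $t_1=\kappa^{-1}\log(v_1+K)$. For $t\le t_1$ we have $y'(t)=\kappa e^{\kappa t}$, while
$$r(t)\le\phi(v_1)e^{\kappa t}\le\eta^{-1}\kappa(v_1+K)e^{\kappa t}.$$
For $t\ge t_1$ put $\theta=H(y(t)-K)$. Then $y'(t)=r(\theta)-b\ge\eta\, r(\theta)$ and $\dot\theta=1-b/r(\theta)$. Therefore
$$t-\theta\le t_1+\int_{H(v_1)}^\theta\frac{b}{r(s)-b}\,ds .$$
By concavity of $\log r$,
$$\log\frac{r(t)}{r(\theta)}\le\frac{r'(\theta)}{r(\theta)}(t-\theta)\le\kappa t_1+\int_{H(v_1)}^\theta\frac{b\,r'(s)}{r(s)(r(s)-b)}\,ds\le\log\frac{v_1+K}\eta .$$
This proves (4.3). $\square$

### 4.2 Proofs of Theorems 3.3 to 3.6

#### 4.2.1 Preliminary lemmas

Call a link *tight* if it has the following two properties.

- Up to the order of the components, $G(z,a)=(a,\tilde G(z,a))$.
- Each coordinate function of $z$ is a component of $\tilde G(\cdot,a)$ for some $a\in A$.

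A cascade is tight if all its links are. We write $\Omega_x=\{u:(x,u)\in\Omega\}$.

**Lemma 4.1.** *Assume A3′. For each $n$ there is a countable family of tight cascades of length $n$ such that the marked chain started from $\pi$ almost surely follows one of them.*

**Lemma 4.2.** *Consider a tight link with label $i$ from $(B,g)$ to $(B^+,g^+)$, and let $x\in B$.*

*(i) If $x'\in B$ and $g(x')\ne g(x)$, then the set of $u\in\Omega_x$ such that $g^+(f_i(x,u))=g^+(f_i(x',u'))$ for some $u'\in\Omega_{x'}$ is null.*

*(ii) Let $v\in T_x\mathsf X$. The relation*
$$\partial_xf_i(x,u)\,v\in\ker dg^+(f_i(x,u))+\operatorname{Im}\partial_uf_i(x,u) \tag{4.4}$$
*holds for all $u\in\Omega_x$ if $dg(x)v=0$, and only for a null set of $u\in\Omega_x$ otherwise.*

**Lemma 4.3.** *Assume A3′ and (M). Then there is a tight complete cascade.*

**Lemma 4.4.** *Under the assumptions of Theorem 3.3, the following hold.*

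*(i) The preimage under $f$ of a null set is null, and $f$ is a submersion almost everywhere.*

*(ii) For each $j$, almost every $x$ and every $v\in T_x\mathsf X$, the relation in (3.2) holds either for almost all $u$ or for almost no $u$.*

*(iii) Almost everywhere, $E_j\subset E_{j+1}$ and $E_j\subset E_d$ for all $j$. If $E_{j+1}=E_j$ almost everywhere, the sequence is constant from $j$ on.*

#### 4.2.2 Conclusion

**Proof of Theorem 3.4.**

*(a) ⇒ (c).* Take the cascade of Lemma 4.3 and suppose that its $k$th link has label $0$. Then $B_{k-1}\subset B_k$, and on $B_{k-1}$ the map $g_k$ is an analytic function of $g_{k-1}$. If $k<n$, restricting the next link to $x\in B_{k-1}$ gives a link from $(B_{k-1},g_{k-1})$ to $(B_{k+1},g_{k+1})$. If $k=n$, then $g_{n-1}$ is already injective. In both cases the link can be removed, and we remove all such links in turn.

*(b) ⇒ (c).* By Lemma 4.1 there is a tight cascade for which the event
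$$\Gamma=\{\text{the chain follows the cascade, and }J_n=0\}$$
has positive probability. Condition on $(\Phi_0,\xi_1,\dots,\xi_{k-1})$. This fixes $J_{k-1}$, and on each label $u_k$ has an absolutely continuous law. By Lemma 4.2(ii), the event that step $k$ uses the $k$th link, with $dg_{k-1}J_{k-1}\ne0$ and $dg_kJ_k=0$, has probability zero.

Going backwards from $k=n$, we obtain $dg_0(\Phi_0)=0$ almost surely on $\Gamma$. As $g_0$ is a submersion, its rank is zero. Remove the links with label $0$ as above.

*(c) ⇒ (b).* The chain follows the cascade with positive probability, since $\pi(B_0)>0$ and the densities are positive. When step $k$ uses the $k$th link, let $h_k$ be the unique linear map such that $d\alpha$ and $d\gamma$ vanish on $(J_{k-1}v,h_kv)$ for all $v$. Otherwise put $h_k=0$. These controls are adapted.

Along the cascade, (2.2) gives $dg_kJ_k=\partial_zG\,dg_{k-1}J_{k-1}$. Since $dg_0=0$, we get $dg_nJ_n=0$. An injective submersion is a local diffeomorphism, so $J_n=0$.

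*(c) ⇒ (d).* Let $\alpha_k$ and $A_k$ belong to the $k$th link, and let $x\in B_{k-1}$ satisfy (2.1). On the event that a step from $x$ uses this link, $\alpha_k$ has a positive sub-probability density $\lambda_k(x,\cdot)$ with respect to the uniform law on $A_k$.

Let $\omega$ consist of an index $k$ uniform on $\{1,\dots,n\}$, a point $a$ uniform on $A_k$, and independent uniform variables $\zeta,\zeta'$ on $[0,1]$. Define $F(x,\omega)$ as follows.

- If $x\in B_{k-1}$ satisfies (2.1) and $\zeta\le\lambda_k(x,a)$, use $\zeta'$ to draw a step from $x$ conditioned on using the $k$th link with $\alpha_k=a$.
- Given $k$, the first case contributes a measure dominated by $P(x,\cdot)$. In all other cases, use $\zeta'$ to draw from the normalized remainder.

Then $F(x,\omega)$ has law $P(x,\cdot)$. With positive probability both copies start in $B_0$, the first $n$ indices are $1,\dots,n$, and both copies take the first case each time. On this event (2.2) gives $g_k(\Phi_k)=g_k(\Phi'_k)$ by induction on $k$, so $\Phi_n=\Phi'_n$.

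Finally, (d) ⇒ (a) is immediate, and the last assertion follows from Theorem 3.1. $\square$

**Proof of Theorem 3.3.** *(i)* Consider a tight cascade. By Lemmas 4.2(ii) and 4.4(i)–(ii), backward induction gives $\ker dg_k=E_j$ almost everywhere on $B_k$, where $j$ is the number of links with label $1$ after $(B_k,g_k)$.

If (M) holds, Lemma 4.3 then gives $E_j=T\mathsf X$ on a set of positive measure, for some $j$. The proof of Lemma 4.4 shows that $\dim E_j$ is almost everywhere constant, so $E_d=T\mathsf X$ almost everywhere.

Conversely, the chain avoids the label $0$ for $d$ steps with positive probability. So Lemma 4.1 provides a tight cascade of length $d$ with all labels equal to $1$. If $E_d=T\mathsf X$ almost everywhere, this cascade is complete, and the proof of (c) ⇒ (d) gives $\mathbb P(T\le d)>0$.

*(ii)* Let $\mu$ be the law of $(\Phi_0,\Phi_1)$ for the stationary chain, restricted to $\{i_1=1\}$. It is symmetric, because $P$ is reversible and the holding part is carried by $\Delta$.

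Let $q$ be the maximal rank of $\partial_uf$. By the constant rank theorem, $\mu$ is a countable sum of measures, each absolutely continuous on a submanifold of $\mathsf X^2$ of dimension $d+q$. At $(x,y)=(x,f(x,u))$ the tangent space is
$$\mathcal R(x,y)=\{(v,\ \partial_xf\,v+\partial_uf\,h):v\in T_x\mathsf X,\ h\in\mathbb R^{d_1}\}.$$
Two submanifolds of equal dimension have the same tangent space at almost every common point. Hence $\mathcal R$ is determined by $\mu$ almost everywhere, and by symmetry $\mathcal R(y,x)$ is $\mathcal R(x,y)$ with its two factors exchanged.

The definition of $E_1$ gives $E_1(x)\times\{0\}\subset\mathcal R(x,y)$ for $\mu$-almost every $(x,y)$. Exchanging the factors gives $\{0\}\times E_1(y)\subset\mathcal R(x,y)$. In other words,
$$E_1(f(x,u))\subset\operatorname{Im}\partial_uf(x,u)\quad\text{almost everywhere}.$$
Thus $E_2=E_1$, and so $E_d=E_1$. Finally, $E_1=T\mathsf X$ means that $\operatorname{Im}\partial_xf\subset\operatorname{Im}\partial_uf$ almost everywhere. Since $f$ is a submersion almost everywhere, this is equivalent to $q=d$. $\square$

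**Proof of Theorem 3.5.** Splitting labels, we may assume that each $U_i$ is connected. Suppose (M) holds, and take a tight complete cascade from Lemma 4.3. Identify all tangent spaces with the Lie algebra $\mathfrak g$ by left translation. Then $\partial_xf_i=\operatorname{Ad}(s_i(u)^{-1})$ and $\mathfrak t_i(u)=\operatorname{Im}\partial_uf_i$ do not depend on $x$.

Define $\mathfrak h_n=\{0\}$ and, with $i$ the label of the $k$th link,
$$\mathfrak h_{k-1}=\{v\in\mathfrak g:\ \operatorname{Ad}(s_i(u)^{-1})v\in\mathfrak h_k+\mathfrak t_i(u)\text{ for a.e. }u\in U_i\}. \tag{4.5}$$
For fixed $v$, the relation in (4.5) says that two analytic matrices have equal rank. It therefore holds for almost all $u$ or for almost none. By Lemma 4.2(ii) and backward induction, $\ker dg_k=\mathfrak h_k$ on all of $B_k$. The kernel of a submersion is involutive, so each $\mathfrak h_k$ is a Lie subalgebra.

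Let $k\ge1$ be the first index for which $g_k$ has positive rank $c$. By (2.2), the submersion $g_k\circ f_i$ is a function of $\alpha$ alone, so $c\le d_i$. Thus
$$\mathfrak h=\mathfrak h_k\ \text{ is a subalgebra of codimension } c,\qquad 1\le c\le\ell. \tag{4.6}$$

We finish with a classical dimension count. Let $\mathfrak m=\mathfrak h^\perp$ for an invariant inner product. Then $\mathfrak h$ acts on $\mathfrak m$ by skew-symmetric maps. The kernel $\mathfrak n$ of this action is an ideal of $\mathfrak h$ that commutes with $\mathfrak m$, hence an ideal of $\mathfrak g$. Therefore
$$0<\dim\mathfrak g/\mathfrak n\le c+c(c-1)/2\le\ell(\ell+1)/2.$$
But $\mathfrak g/\mathfrak n$ is isomorphic to a sum of simple ideals of $\mathfrak g$, a contradiction. $\square$

**Proof of Theorem 3.6.** The kernel $P^\ell$ has the form considered in Theorem 3.5. A nonzero label is a sequence of $\ell$ coordinate planes, and $u\in(-\frac12,\frac12)^\ell$ lists the angles, measured in full turns. Suppose that $P^\ell$ satisfies (M). Then (4.5) and (4.6) hold, since their proofs did not use the hypothesis on simple ideals.

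Conjugation by a diagonal matrix with entries $\pm1$ only changes the signs of some coordinates of $u$ in $s_i(u)$. By (4.5) and induction, each $\mathfrak h_k$ is invariant under all these conjugations. They act on the generators $e_p\wedge e_q$ of $\mathfrak{so}(N)$ by distinct characters, so $\mathfrak h_k$ is spanned by some of these generators.

Since $[e_p\wedge e_q,e_q\wedge e_r]=\pm e_p\wedge e_r$ for distinct $p,q,r$, a subalgebra of this kind is spanned by the pairs lying within the blocks of a partition of $\{1,\dots,N\}$. If it is proper and one block has size $j$, its codimension is at least $j(N-j)\ge N-1$. So (4.6) forces $\ell\ge N-1$. Together with Theorem 3.1(i), this proves the first assertion.

Now let $\ell\ge N-1$, and let $x,x'$ share their first $j-1$ columns, where $1\le j\le N-1$. With positive probability the $\ell$ planes are $(j,j+1),\dots,(j,N)$, with the last one repeated as often as needed. The resulting product $s$ fixes $e_1,\dots,e_{j-1}$. By spherical coordinates, the law of $se_j$ is equivalent to the uniform law on the unit sphere of $\operatorname{span}(e_j,\dots,e_N)$.

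The matrices $x$ and $x'$ map this span onto the same subspace. The new $j$th columns therefore have equivalent laws, and a maximal coupling makes them equal with positive probability, leaving the earlier columns unchanged. After $N-1$ such steps of $P^\ell$ the two matrices coincide. Hence (M) holds, and Theorem 3.1(ii) applies. $\square$

#### 4.2.3 Proofs of the lemmas

**Proof of Lemma 4.1.** Fix a partial chart $(B^+,g^+)$ and a label $i$. We first show that the domains of countably many tight links into $(B^+,g^+)$ cover almost all of $f_i^{-1}(B^+)$.

Put $h=g^+\circ f_i$. On each connected component of $f_i^{-1}(B^+)$, the matrix $\partial_uh$ has its maximal rank $q$ outside a closed null set. Near a point of rank $q$, choose $q$ components $\alpha$ of $h$ and $d_i-q$ coordinates $\gamma$ of $u$ such that $(x,\alpha,\gamma)$ is a diffeomorphism onto a product $B^\circ\times A\times A'$. Take $B^\circ$ to be a connected chart domain and $A,A'$ to be boxes. Countably many such neighbourhoods cover the points of maximal rank.

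Since the rank is $q$, the other components of $h$ do not depend on $\gamma$. In these coordinates,
$$h=(a,\hat G(x,a)).$$
Consider the analytic functions $\hat G^j(\cdot,a)$ on $B^\circ$, for all components $j$ and all $a\in A$. Let $c\le d$ be the largest number of them whose differentials are independent at some point. Let $g$ consist of $c$ such functions. Then $g$ is a submersion outside a closed null subset of $B^\circ$.

Cover the remaining set by countably many open sets $B$, each of which is a box in coordinates that begin with $g$. By maximality of $c$, every $d\hat G^j(\cdot,a)$ lies in the span of $dg$ at each point of $B$. Hence $\hat G(x,a)=\tilde G(g(x),a)$ on $B\times A$, with $\tilde G$ analytic. This defines a link from $(B,g)$, and it is tight by the choice of $g$.

We now argue by induction on $n$. For $n=0$, take a countable atlas. Given the family for $n-1$, stationarity shows that $(\Phi_1,\xi_2,\dots,\xi_n)$ almost surely follows one of its members. Prefix to each member all the links just constructed into its first partial chart, for all labels. On each label, $(\Phi_0,u_1)$ has an absolutely continuous law. The chain therefore almost surely follows one of the new cascades. $\square$

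**Proof of Lemma 4.2.** Under $u\mapsto\alpha(x,u)$, the preimage of a null subset of $A$ is null.

*(i)* Put $z=g(x)$ and $z'=g(x')$. The equality forces $\alpha(x,u)=\alpha(x',u')$, and this common value $a$ satisfies $\tilde G(z,a)=\tilde G(z',a)$. By tightness and $z\ne z'$, the analytic map $\tilde G(z,\cdot)-\tilde G(z',\cdot)$ is not identically zero. Its zero set is thus null.

*(ii)* The derivative of $g^+\circ f_i$ in the direction $(v,h)$ is
$$\big(\dot\alpha,\ \partial_z\tilde G\,dg(x)v+\partial_a\tilde G\,\dot\alpha\big),\qquad\dot\alpha=d\alpha(v,h).$$
Since $\partial_u\alpha$ is onto, some $h$ makes this vanish if and only if $\partial_z\tilde G(g(x),a)\,dg(x)v=0$ at $a=\alpha(x,u)$. This equation is therefore equivalent to (4.4). It always holds if $dg(x)v=0$. Otherwise, by tightness, its left-hand side is an analytic function of $a$ that is not identically zero. $\square$

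**Proof of Lemma 4.3.** Two copies that meet need not follow the same cascade. To remedy this, we couple two copies to a third one. Take $L_1,\dots,L_n$ from (4.1) and disintegrate
$$L_k((x,y);dx_1,dy_1)=P(y,dy_1)\,M_k(x,y,y_1;dx_1).$$
Start $\Phi_0,\Phi'_0,\Upsilon_0$ independently from $\pi$. At step $k$, first draw $\Upsilon_k$ from $P(\Upsilon_{k-1},\cdot)$. Then draw, independently,
$$\Phi_k\sim M_k(\Phi_{k-1},\Upsilon_{k-1},\Upsilon_k;\cdot),\qquad\Phi'_k\sim M_k(\Phi'_{k-1},\Upsilon_{k-1},\Upsilon_k;\cdot).$$
Finally draw the marks $\xi_k$ and $\xi'_k$ independently, each from its conditional law given the corresponding transition.

Given the past of all three chains, each mark has the law prescribed by (2.1). Both $(\Phi,\Upsilon)$ and $(\Phi',\Upsilon)$ evolve by the kernels $L_k$. Given the whole path $\Upsilon$, the two marked chains are independent and identically distributed.

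By (4.1) and Lemma 4.1, there is a tight cascade for which the event
$$\mathcal E=\{(\Phi,\xi)\text{ follows the cascade, and }\Phi_n=\Upsilon_n\}$$
has positive probability. Let $\mathcal E'$ be the same event for $(\Phi',\xi')$. Then
$$\mathbb P(\mathcal E\cap\mathcal E')=\mathbb E\big[\mathbb P(\mathcal E\mid\Upsilon)^2\big]>0.$$

Condition on the past at time $k-1$ and apply Lemma 4.2(i). The event that both chains use the $k$th link, with $g_{k-1}(\Phi_{k-1})\ne g_{k-1}(\Phi'_{k-1})$ and $g_k(\Phi_k)=g_k(\Phi'_k)$, has probability zero. On $\mathcal E\cap\mathcal E'$ we have $\Phi_n=\Phi'_n$. Backward induction thus gives $g_0(\Phi_0)=g_0(\Phi'_0)$ almost surely on this event.

Now $\Phi_0$ and $\Phi'_0$ are independent with absolutely continuous laws, and the level sets of a submersion of positive rank are null. Hence $g_0$ has rank zero. $\square$

**Proof of Lemma 4.4.** *(i)* If $\mathcal N$ is null, then $\pi P(\mathcal N)=\pi(\mathcal N)=0$. Since $p_1>0$ and $\pi$ has a positive density, $f^{-1}(\mathcal N)$ is null. By Sard's theorem this applies to the set of critical values of $f$.

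*(ii)* Call a field of subspaces *meromorphic* if, near every point, it coincides almost everywhere with the kernel of an analytic matrix. By Cramer's rule, "kernel" may be replaced by "image". The class is therefore stable under sums and under preimages by analytic linear maps. By (i) it is also stable under composition with $f$. On a connected manifold, a meromorphic field has almost everywhere constant dimension.

Suppose $E_j$ is meromorphic, as $E_0$ is. Then so is
$$R=(\partial_xf)^{-1}\big(E_j\circ f+\operatorname{Im}\partial_uf\big)$$
on $\mathsf X\times U$. Cover $\mathsf X\times U$ by countably many products $B\times U'$ of connected open sets, on each of which $R=\ker M$ almost everywhere for an analytic matrix $M$. By Fubini's theorem, almost every $x$ has the following property: for all these products with $x\in B$, the equality holds for almost every $u\in U'$.

For such $x$ and any $v$, the function $M(x,\cdot)v$ vanishes either identically or only on a null subset of $U'$. Overlapping sets $U'$ give the same alternative, and $U$ is connected. This proves (ii) for $j$. It also shows that
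$$E_{j+1}(x)=\bigcap_{u\in U'}\ker M(x,u)\quad\text{for almost every }x\in B.$$
Choose finitely many $u\in U'$ so that the stacked matrices $M(\cdot,u)$ reach the largest possible rank on $B$. Wherever this rank is attained, hence almost everywhere, their common kernel is the whole intersection. So $E_{j+1}$ is meromorphic, and the induction continues.

*(iii)* The inclusions $E_j\subset E_{j+1}$ follow from (3.2) by induction. By (i), the equality $E_{j+1}=E_j$ almost everywhere implies $E_{j+2}=E_{j+1}$ almost everywhere. The dimensions are almost everywhere constant and at most $d$, so the sequence is constant from index $d$ on. $\square$
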